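# A Short Convergence Proof for Stochastic Accelerated ADMM with Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main convergence theorem of Chen, Chen, Ouyang and Pasiliao for their stochastic accelerated alternating direction method of multipliers. Under their parameter choice, the multiplier is a fixed multiple of the constraint residual of the output. Adding four elementary inequalities therefore bounds a quadratic penalty function by a constant plus one martingale. The rates for the primal residual and the feasibility violation, in expectation and in probability, all follow from this bound. One constant and the tail thresholds of the published statement are incorrect, as we show by examples, and we prove them in corrected form.

**Keywords** Stochastic ADMM · Quadratic penalty · Importance sampling · Martingale

**Mathematics Subject Classification** 90C06 · 90C15 · 90C25

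## 1 Introduction

Stochastic versions of the alternating direction method of multipliers (ADMM) solve linearly constrained convex problems using one sampled gradient per iteration. Chen, Chen, Ouyang and Pasiliao [1] combined such a method with Nesterov's acceleration and importance sampling, and called it SAI. Their main result [1, Theorem 3.1] bounds the primal residual and the feasibility violation separately. Its bounds in expectation hold on unbounded sets.

In this paper, we derive that theorem from one energy inequality, with the same algorithm, parameters and assumptions. No gap function is needed, and the only concentration result used is the Hoeffding–Azuma inequality.

Section 2 states the problem and reviews earlier proofs. Section 3 gives the algorithm and the theorems, which are proved in Sect. 4. Section 5 shows why the published statements need correction, and Sect. 6 concludes.

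## 2 Problem Formulation and Related Works

We study the problem

$$\min_{x\in X,\ y\in Y}\ f(x)+g(y)\quad\text{s.t.}\quad Kx+By=c,\qquad f(x)=\mathbb E[F(x,\xi)].\tag{1}$$

The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are closed and convex. The function $g:Y\to\mathbb R$ is convex and lower semicontinuous, and $f$ is convex with $L$-Lipschitz gradient on $X$. For $x\in X$,

$$\mathbb E[\nabla_xF(x,\xi)]=\nabla f(x),\qquad \|\nabla_xF(x,\xi)\|\le J(\xi),\qquad \sigma:=\mathbb E[J(\xi)]\in(0,\infty).$$

As in [1], the Lagrangian has a saddle point $(x^*,y^*,\lambda^*)$. With $f^*=f(x^*)$ and $g^*=g(y^*)$, this means that $Kx^*+By^*=c$ and

$$f(x)+g(y)-(f^*+g^*)\ge\langle\lambda^*,Kx+By-c\rangle\quad\text{on }X\times Y.\tag{2}$$

Early analyses of stochastic ADMM [3, 4] estimate the sum of the two errors. The proof in [1], the only one of this theorem known to us, separates them by the method of [2]. It estimates a gap function at an arbitrary test multiplier and takes the supremum of a perturbed gap over all multipliers. It then identifies the constraint residual from the finiteness of that supremum. Its tail bounds require two large-deviation estimates, one for the noise and one for its square.

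Xu [5] and Sabach and Teboulle [6] give streamlined analyses of related deterministic methods, and Deng et al. [7] treat a stochastic method with mini-batches. These proofs also carry a test multiplier, which is finally maximized over a ball. Lu and Yang [8] give a short proof for classical ADMM.

The work closest to ours in approach is Tran-Dinh's analysis of a deterministic penalty method [9]. We borrow from [9, Lemma 1] the passage from a penalty bound to separate error bounds. Relations between multipliers and averaged residuals appear in [6, 10], and the one we start from is obtained near the end of the proof in [1], as its equation (58). The three-point inequality [12] and the estimate for an accelerated stochastic step [11] are classical. We reprove all of these where they are used.

### 2.1 Contributions

The simplification has three parts.

1. We identify the multiplier with the residual first, directly from the updates. Its squared norm is then a quadratic penalty. This removes both gap functions, the test multiplier and the separate estimate of the dual iterates from the main proof.
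2. We compare the values of the two subproblems with their values at $x^*$ and $y^*$. The coupling terms then cancel on addition, and there are no cross terms to rearrange.
3. Importance sampling bounds the stochastic gradient almost surely. We use this to absorb the squared noise into the martingale, so one concentration inequality gives both tail bounds.

One lemma thus replaces Proposition 4.1 and Lemmas 4.1–4.4 of [1], together with the estimates they import.

### 2.2 Notations

Let $D_{x^*}=\|x_1-x^*\|$ and $D_{\lambda^*}=\|\lambda^*\|$, and let $D_X$ be the diameter of $X$. The two errors of the aggregated iterates are

$$\Delta_t=f(x_t^{\rm ag})+g(y_t^{\rm ag})-(f^*+g^*),\qquad r_t=Kx_t^{\rm ag}+By_t^{\rm ag}-c.$$

We put $S_t=t(t-1)/2$. The step size constant called $c$ in [1] is written $\gamma$.

## 3 Stochastic Accelerated ADMM with Importance Sampling

### 3.1 Importance Sampling

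Following [1, 13], the samples $\xi_t$ are drawn independently from the law of $\xi$ reweighted by $w=J/\sigma$. At the query point $x_t^{md}$, set

$$G_t=\frac{\nabla_xF(x_t^{md},\xi_t)}{w(\xi_t)},\qquad p_t=\nabla f(x_t^{md}),\qquad\delta_t=G_t-p_t.$$

Since $\nabla_xF$ vanishes where $w$ does, we have almost surely

$$\mathbb E[\delta_t\mid\xi_1,\dots,\xi_{t-1}]=0,\qquad\|G_t\|\le\sigma,\qquad\|p_t\|\le\sigma.\tag{3}$$

### 3.2 The Algorithm and Its Convergence

**Algorithm 1** (SAI [1]) Start from $(x_1,y_1)\in X\times Y$ with $Kx_1+By_1=c$. Put $\lambda_1=0$ and $(x_1^{\rm ag},y_1^{\rm ag})=(x_1,y_1)$. For $t=1,\dots,N-1$, let $x_t^{md}=(1-a_t)x_t^{\rm ag}+a_tx_t$, draw $\xi_t$, and compute

$$x_{t+1}=\operatorname*{argmin}_{x\in X}\ \langle G_t-K^T\lambda_t,x\rangle+\frac{b_t}2\|Kx+By_t-c\|^2+\frac1{2\eta_t}\|x-x_t\|^2,\tag{4}$$

$$y_{t+1}\in\operatorname*{argmin}_{y\in Y}\ g(y)-\langle\lambda_t,By\rangle+\frac{c_t}2\|Kx_{t+1}+By-c\|^2,\tag{5}$$

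$$\lambda_{t+1}=\lambda_t-\rho_t(Kx_{t+1}+By_{t+1}-c),\tag{6}$$

$$(x_{t+1}^{\rm ag},y_{t+1}^{\rm ag})=(1-a_t)(x_t^{\rm ag},y_t^{\rm ag})+a_t(x_{t+1},y_{t+1}).\tag{7}$$

As usual, a minimizer in (5) is assumed to exist and is chosen measurably. For $N\ge2$ and $\rho,\gamma,\beta>0$, define $\mu=\rho(N-1)/2$ and

$$V(D)=\frac{2LD^2}{N(N-1)}+\frac{\rho\|K\|^2D^2}{N-1}+\Big(\frac2{3\gamma}+2\gamma D^2\Big)\frac\sigma{\sqrt N},$$

$$R(s)=\frac{D_{\lambda^*}+\sqrt{D_{\lambda^*}^2+2\mu s}}{\mu},\qquad \varepsilon_\beta=\frac{2\beta\sigma}{3\sqrt{N-1}}\Big(D_X+\frac1{\gamma\sqrt N}\Big).$$

**Theorem 3.1** *Let $a_t=\frac2{t+1}$, $b_t=c_t=\frac{\rho N}t$, $\rho_t=\frac{\rho t}N$ and $\eta_t=\frac t{2L+\gamma\sigma N^{3/2}}$. Then*

$$\mathbb E[\Delta_N]\le V(D_{x^*}),\tag{8}$$

$$\begin{aligned}\mathbb E\|r_N\|&\le R(V(D_{x^*}))\\&\le\frac{2\sqrt{2L}\,D_{x^*}}{(N-1)\sqrt{\rho N}}+\frac{2\|K\|D_{x^*}+4D_{\lambda^*}/\rho}{N-1}+\frac{(2\sqrt2+2\sqrt6\,\gamma D_{x^*})\sqrt\sigma}{\sqrt{3\gamma\rho(N-1)\sqrt N}}.\end{aligned}\tag{9}$$

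*If $X$ is compact, then for every $\beta>0$,*

$$\operatorname{Prob}\Big[\Delta_N\ge V(D_X)+\varepsilon_\beta\ \text{ or }\ \|r_N\|\ge R\big(V(D_X)+\varepsilon_\beta\big)\Big]\le e^{-\beta^2/6}.\tag{10}$$

**Remark 3.1** We compare this with the printed Theorem 3.1 of [1].

(a) Estimate (8) is exactly [1, (17)].

(b) Every term in (9) is smaller than its counterpart in [1, (18)] by a factor $\sqrt2$, except the term in $D_{\lambda^*}$. Its printed coefficient is $2\sqrt2$, although the supporting inequality [1, (59)] gives $4$. Example 5.1 shows that no coefficient below $4$ is valid. If $D_{\lambda^*}^2\le2\mu V$, with $V=V(D_{x^*})$, then $R(V)\le D_{\lambda^*}/\mu+2\sqrt{V/\mu}$, which implies the printed bound. For fixed data this covers all large $N$.

(c) The tail bounds [1, (19), (20)] assign probability at most $e^{-\beta^2/9}+e^{-\beta}$ to reaching the thresholds $V_1=V(D_X)$ and

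$$V_2=\frac{\sqrt{2L}D_X}N+\frac{\sqrt\rho\|K\|D_X}{\sqrt N}+\sqrt{\Big(\frac2{3\gamma}+2\gamma D_X^2\Big)\frac\sigma{\sqrt N}}+\sqrt{\frac N\rho}D_{\lambda^*}.$$

Neither threshold depends on $\beta$, and both claims fail (Example 5.2). The deviation term

$$V_0=\tfrac{\sqrt6}3\beta D_X\sigma N\sqrt{N-1}+\tfrac{4+\beta}{3\gamma}\sigma\sqrt N(N-1)$$

is defined in [1, (23)] but left unused. Restoring it in [1, (57), (59)] gives the thresholds $s=V_1+V_0/S_N$ and $\frac2\mu(D_{\lambda^*}^2+\mu s)^{1/2}$. Estimate (10) implies both repaired claims, because $\varepsilon_\beta\le V_0/S_N$ and $R(s)\le\frac2\mu(D_{\lambda^*}^2+\mu s)^{1/2}$.

The same inequalities also give the companion result for minimizing $f(x)+g(Kx)$.

**Theorem 3.2** *Let $B=-I$, $c=0$ and $Y=\mathbb R^m$, with $X$ compact and $g$ Lipschitz. Let $W$ consist of $0$ and the domain of the conjugate of $g$, and let $D_W$ be its diameter. Take $a_t=\frac2{t+1}$, $c_t=\rho_t=\rho$, $b_t=\frac{(t-1)\rho}t$ and $\eta_t=\frac t{2L+\gamma\sigma t^{3/2}}$. For every $N\ge2$ and $\beta>0$, the error $\Delta_N'=f(x_N^{\rm ag})+g(Kx_N^{\rm ag})-(f^*+g^*)$ satisfies*

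$$\mathbb E[\Delta_N']\le P:=\frac{2LD_X^2}{N(N-1)}+\frac{\rho\|K\|^2D_X^2}N+\frac{D_W^2}{\rho N}+\Big(\frac1\gamma+\gamma D_X^2\Big)\frac\sigma{\sqrt{N-1}},$$

$$\operatorname{Prob}\big[\Delta_N'\ge P+\tfrac32\varepsilon_\beta\big]\le e^{-\beta^2/8}.$$

This implies [1, Theorem 3.2] after two necessary corrections (Example 5.3). The set $W$ must include $0$, and the term $\gamma\sigma D_X^2/\sqrt{N-1}$ must be kept in the tail threshold.

## 4 Convergence Analysis

Sections 4.1 and 4.2 contain the whole proof of Theorem 3.1 and use its parameters.

### 4.1 Energy Function

Write $u_t=K(x_t-x^*)$ and $v_t=B(y_t-y^*)$, so that $Kx_t+By_t-c=u_t+v_t$. Since $S_{t+1}=S_t+t$ and $a_t=t/S_{t+1}$, update (7) gives

$$S_{t+1}r_{t+1}=S_tr_t+t(u_{t+1}+v_{t+1}).\tag{11}$$

By (6), the sequence $-N\lambda_t/\rho$ obeys the same recursion as $S_tr_t$, and both start at zero. Hence

$$\lambda_N=-\mu r_N,\qquad\frac N{2\rho}\|\lambda_N\|^2=S_N\,\frac\mu2\|r_N\|^2.\tag{12}$$

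**Definition 4.1** With $h=\gamma\sigma N^{3/2}$ and $H=2L+h$, the energy is

$$E_t=S_t\Delta_t+\frac N{2\rho}\|\lambda_t\|^2+\frac H2\|x_t-x^*\|^2+\frac{\rho N}2\|v_t\|^2.$$

**Lemma 4.1** *For $1\le t<N$, almost surely,*

$$E_{t+1}\le E_t+\frac{t^2\sigma^2}{2h}+\zeta_t,\qquad\text{where }\ \zeta_t=t\Big\langle\delta_t,\ x^*-x_t-\frac thp_t\Big\rangle.$$

*Proof* Abbreviate $u=u_{t+1}$, $v=v_{t+1}$ and $d=x_{t+1}-x_t$.

Suppose that $z^+$ minimizes $\psi(z)=\varphi(z)+\frac12\|Az-b\|^2$ over a convex set, with $\varphi$ convex. Then $\psi(z^+)+\frac12\|A(z-z^+)\|^2\le\psi(z)$ on that set. This three-point inequality follows by letting $s\downarrow0$ in

$$0\le\frac{\psi(z^++s(z-z^+))-\psi(z^+)}s\le\psi(z)-\psi(z^+)-\frac{1-s}2\|A(z-z^+)\|^2.$$

Apply it to $t$ times the objective in (4) at $x^*$, dropping the term $\frac{\rho N}2\|u+v_t\|^2$ on the left. Apply it also to $t$ times the objective in (5) at $y^*$. This gives

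$$\begin{aligned}&t\langle G_t,x_{t+1}-x^*\rangle+\frac H2\|d\|^2+\frac H2\|x_{t+1}-x^*\|^2+\frac{\rho N}2\|u\|^2\\&\qquad\le t\langle\lambda_t,u\rangle+\frac H2\|x_t-x^*\|^2+\frac{\rho N}2\|v_t\|^2,\end{aligned}\tag{13}$$

$$t\big(g(y_{t+1})-g^*\big)+\frac{\rho N}2\|u+v\|^2+\frac{\rho N}2\|v\|^2\le t\langle\lambda_t,v\rangle+\frac{\rho N}2\|u\|^2.\tag{14}$$

Squaring (6) and using $t\le N$ gives

$$\frac N{2\rho}\|\lambda_{t+1}\|^2\le\frac N{2\rho}\|\lambda_t\|^2-t\langle\lambda_t,u+v\rangle+\frac{\rho N}2\|u+v\|^2.\tag{15}$$

Let $\ell\le f$ be the linearization of $f$ at $x_t^{md}$. Since $x_{t+1}^{\rm ag}-x_t^{md}=a_td$ and $S_{t+1}a_t^2\le2$, smoothness yields

$$S_{t+1}f(x_{t+1}^{\rm ag})\le S_{t+1}\ell(x_{t+1}^{\rm ag})+L\|d\|^2=S_t\ell(x_t^{\rm ag})+t\ell(x^*)+t\langle p_t,x_{t+1}-x^*\rangle+L\|d\|^2.$$

By $\ell\le f$ and the convexity of $g$,

$$S_{t+1}\Delta_{t+1}\le S_t\Delta_t+t\langle p_t,x_{t+1}-x^*\rangle+t\big(g(y_{t+1})-g^*\big)+L\|d\|^2.\tag{16}$$

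Add (13)–(16). The terms in $g(y_{t+1})$, $\|u\|^2$, $\|u+v\|^2$ and $\langle\lambda_t,\cdot\rangle$ cancel, leaving

$$E_{t+1}-E_t\le t\langle\delta_t,x^*-x_t\rangle-t\langle\delta_t,d\rangle-\frac h2\|d\|^2\le t\langle\delta_t,x^*-x_t\rangle+\frac{t^2}{2h}\|\delta_t\|^2.$$

Finally, $\|\delta_t+p_t\|\le\sigma$ implies $\|\delta_t\|^2\le\sigma^2-2\langle\delta_t,p_t\rangle$. □

### 4.2 Proof of Theorem 3.1

*Proof* The starting point is feasible, so $v_1=-u_1$ and $E_1\le\frac12(H+\rho N\|K\|^2)D_{x^*}^2$. Also $\sum_{t<N}t^2\le\frac23NS_N$. Sum Lemma 4.1 over $t$, divide by $S_N$, and use (12). With $M=S_N^{-1}\sum_{t<N}\zeta_t$, we obtain

$$\Delta_N+\frac\mu2\|r_N\|^2\le\frac{(H+\rho N\|K\|^2)D_{x^*}^2}{N(N-1)}+\frac\sigma{3\gamma\sqrt N}+M\le V(D_{x^*})+M,\tag{17}$$

where the last step uses $N\le2(N-1)$. By (2), it follows that

$$q(\|r_N\|)\le V(D_{x^*})+M,\qquad\text{where }\ q(\tau)=\frac\mu2\tau^2-D_{\lambda^*}\tau.\tag{18}$$

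For $s>0$, the number $R(s)$ is the positive root of $q(\tau)=s$.

*Expectations.* The subproblems are strongly convex in $x$ and in $By$, respectively. Hence $(x_{t+1},By_{t+1},\lambda_{t+1})$ is a Lipschitz function of $(x_t,By_t,\lambda_t,G_t)$. By (3) and induction, these random variables are bounded for each $t$, even if $X$ is not. The $\zeta_t$ are therefore bounded martingale differences, and $\mathbb E[M]=0$.

Now (17) gives (8). By (18) and Jensen's inequality, $q(\mathbb E\|r_N\|)\le V(D_{x^*})$, which gives the first bound in (9). The second follows from $R(s)\le2D_{\lambda^*}/\mu+\sqrt{2s/\mu}$ by taking square roots term by term.

*Tails.* We use the Hoeffding–Azuma inequality [14, Lemma A.7]. If each martingale difference $\zeta_t$ lies in an interval determined by the past, of length at most a constant $l_t$, then for $s>0$,

$$\operatorname{Prob}\Big[\sum_t\zeta_t\ge s\Big]\le\exp\Big(-2s^2\Big/\sum_tl_t^2\Big).\tag{19}$$

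The vector $x^*-x_t-\frac thp_t$ is determined by the past and has norm at most $\bar D=D_X+1/(\gamma\sqrt N)$. Since $\|G_t\|\le\sigma$, we may take $l_t=2\sigma t\bar D$. Thus

$$\operatorname{Prob}[M\ge\varepsilon_\beta]\le\exp\Big(-\frac{3(N-1)\varepsilon_\beta^2}{8\sigma^2\bar D^2}\Big)=e^{-\beta^2/6}.$$

By (17), (18) and $D_{x^*}\le D_X$, either event in (10) forces $M\ge\varepsilon_\beta$. □

### 4.3 Proof of Theorem 3.2

*Proof* Fix a sample path and choose $\lambda$ with $-\lambda\in\partial g(Kx_N^{\rm ag})$, so that $\Delta_N'\le\Delta_N-\langle\lambda,r_N\rangle$. Optimality in (5) gives $-\lambda_{t+1}\in\partial g(y_{t+1})\subseteq W$. Hence $\|\lambda_t-\lambda\|\le D_W$ for all $t\ge1$.

Put $h_t=\gamma\sigma t^{3/2}$ and $H_t=2L+h_t$, and define $\zeta_t$ with $h_t$ in place of $h$. Inequality (16) is unchanged. Inequality (13) holds with $H_t$ and $(t-1)\rho$ in place of $H$ and $\rho N$, and (14) holds with $t\rho$ in place of $\rho N$. Replace (15) by the identity

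$$\frac t{2\rho}\|\lambda_{t+1}-\lambda\|^2=\frac t{2\rho}\|\lambda_t-\lambda\|^2-t\langle\lambda_t-\lambda,u+v\rangle+\frac{t\rho}2\|u+v\|^2.$$

Add the four relations, use (11), and bound the noise as in Lemma 4.1. For

$$E_t'=S_t(\Delta_t-\langle\lambda,r_t\rangle)+\frac{t-1}{2\rho}\|\lambda_t-\lambda\|^2+\frac{H_{t-1}}2\|x_t-x^*\|^2+\frac{(t-1)\rho}2\|v_t\|^2,$$

this gives

$$E_{t+1}'-E_t'\le\frac{D_W^2}{2\rho}+\frac{H_t-H_{t-1}+\rho\|K\|^2}2D_X^2+\frac{\sigma\sqrt t}{2\gamma}+\zeta_t.$$

Since $E_1'\le H_0D_X^2/2$ and $\sum_{t<N}\sqrt t\le(N-1)^{3/2}$, summation yields $\Delta_N'\le P+S_N^{-1}\sum_{t<N}\zeta_t$. The martingale does not involve $\lambda$. Taking expectations proves the first claim, and (19) with $l_t=2\sigma N\bar D$ proves the second. □

## 5 Examples

These examples justify the corrections made in Sect. 3. They play no part in the proofs. In the first two, $K=1$, $B=0$, $c=0$, $Y=\{0\}$, $g=0$ and $x_1=x^*=0$.

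**Example 5.1** (The coefficient 4 is sharp) Let $X=\mathbb R$, $F(x,\xi)=x$, $L=0$ and $J=\sigma=\rho=1$. The unique multiplier is $\lambda^*=1$. Given $N$, take $\gamma=N^{3/2}/(4\pi^2)$, so that $H=N^3/(4\pi^2)$. In the variables $\alpha_t=\lambda_t-1$ and $z_t=\sqrt{H/N}\,x_t$, the algorithm reads

$$\Big(1+\frac{4\pi^2}{N^2}\Big)z_{t+1}=z_t+\theta_t\alpha_t,\qquad\alpha_{t+1}=\alpha_t-\theta_tz_{t+1},\qquad\theta_t=\frac{2\pi t}{N^2}.$$

Uniformly in $t<N$, this linear map is within $O(N^{-2})$ of the rotation by $\theta_t$. The angles sum to $\pi(1-1/N)$, so the product of the maps is $-I+O(1/N)$. Since $(\alpha_1,z_1)=(-1,0)$, we get $\lambda_N=2+O(1/N)$. By (12),

$$|r_N|=\frac{4+O(1/N)}{N-1}.$$

The right side of [1, (18)] is $2\sqrt2/(N-1)+O(N^{-3/2})$. That bound therefore fails for large $N$, as it would with any coefficient below $4$.

**Example 5.2** (The printed tail bounds fail) Let $X=[-1,1]$ and $F(x,\xi)=x^2/2+2\xi x$, with $\xi=\pm1$ equally likely. Take $J=\sigma=3$ and $L=\gamma=1$. Here $\lambda^*=0$, so the last term of $V_2$ is absent.

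With probability $2^{1-N}$ all samples equal $-1$, and then $G_t\le-1$ throughout. On this event the recursion with $\rho=0$ gives $x_t\ge\min\{1,S_t/H\}$, where $H=2+3N^{3/2}$. As $N\to\infty$, it follows that $\Delta_N\to\frac12$ and $|r_N|\to1$, whereas $V_1,V_2\to0$.

Fix a large $N$. By continuity in $\rho$, both thresholds are still exceeded on this event for small $\rho>0$. This contradicts [1, (19), (20)] for large $\beta$.

**Example 5.3** (The corrections in Theorem 3.2) Let $X=[0,1]$, $F=0$, $L=0$ and $J=K=\rho=x_1=1$.

For $g(y)=ky$ with $k>0$, we have $x_2=1$ and $\Delta_2'=k$. The domain of the conjugate is a single point, so the bound [1, (25)] is independent of $k$ and fails for large $k$.

For $g(y)=|y|$ and fixed $N$, we have $\Delta_N'\to1$ as $\gamma\to\infty$. The threshold in [1, (26)] tends to $5/N+2\sqrt6\beta/(3\sqrt{N-1})$. That claim therefore fails for $\beta=3$ and suitably large $N$ and $\gamma$.

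## 6 Conclusions

With the parameters of Theorem 3.1, SAI controls a quadratic penalty function up to a single martingale, as expressed by (17). All four estimates of the main theorem of [1] follow from this inequality. The original assumptions and rates are retained, and the constants are no larger except where the printed statement is false.

## References

1. Chen, C., Chen, Y., Ouyang, Y., Pasiliao, E.: Stochastic accelerated alternating direction method of multipliers with importance sampling. J. Optim. Theory Appl. **179**, 676–695 (2018)
2. Ouyang, Y., Chen, Y., Lan, G., Pasiliao, E.: An accelerated linearized alternating direction method of multipliers. arXiv:1401.6607 (2014)
3. Ouyang, H., He, N., Tran, L., Gray, A.: Stochastic alternating direction method of multipliers. In: Proceedings of the 30th ICML, pp. 80–88 (2013)
4. Azadi, S., Sra, S.: Towards an optimal stochastic alternating direction method of multipliers. In: Proceedings of the 31st ICML, pp. 620–628 (2014)
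5. Xu, Y.: Accelerated first-order primal-dual proximal methods for linearly constrained composite convex programming. arXiv:1606.09155 (2016)
6. Sabach, S., Teboulle, M.: Faster Lagrangian-based methods in convex optimization. arXiv:2010.14314 (2020)
7. Deng, W., Song, H., Wang, H., Yang, J.: Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert spaces. arXiv:2603.09447 (2026)
8. Lu, H., Yang, J.: On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165 (2023)
9. Tran-Dinh, Q.: Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367 (2017)
10. Li, H., Lin, Z.: Accelerated alternating direction method of multipliers: an optimal O(1/K) nonergodic analysis. arXiv:1608.06366 (2016)
11. Lan, G.: An optimal method for stochastic composite optimization. Math. Program. **133**, 365–397 (2012)
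12. Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543 (1993)
13. Zhao, P., Zhang, T.: Stochastic optimization with importance sampling for regularized loss minimization. In: Proceedings of the 32nd ICML, pp. 1–9 (2015)
14. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press, Cambridge (2006)
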